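# The Optimal Frequency of Consistent Forecasts for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *intermittent forecasting*: a learner observes one path of an unknown stationary process and estimates the conditional mean of the next value at times of its own choice, with errors that must vanish almost surely. Consistent schemes of this kind exist for Gaussian time series, but it has not been known how often they can forecast. We settle this question for Gaussian processes whose spectral density is bounded away from zero and infinity. A learner can guarantee $\varphi(n)$ forecasts by time $n$ if and only if $\varphi(n)\le n^{O(1/\log\log n)}$. A set of times fixed in advance can be used if and only if it has a bounded number of points in the intervals $[n,2n]$, which allows only $O(\log n)$ forecasts. Without any assumption on the spectrum, we show that consistent forecasting is possible at the factorial times.

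## 1 Introduction

The basic task in learning from a time series is to estimate the mean of the next observation given the observations so far. Under the squared loss, this value minimizes the conditional risk. It changes at every step, so the learner has no fixed target. Since only one path is observed, it is natural to ask that the error vanish along almost every path.

For general ergodic processes this is impossible [2, 16]. The standard remedy is to let the learner abstain. A monitoring system, for example, may stay silent most of the time, provided that the forecasts it does issue are reliable. Its usefulness then depends on how often it speaks.

Gaussian processes are a natural test case. Their optimal predictors are linear, but involve as many coefficients as there are observations. Györfi and Sancetta [7] asked whether every stationary ergodic Gaussian process can be forecast consistently at all times. We consider the quantitative problem behind their question: how many forecasts can be guaranteed?

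Our contributions are threefold. First, for spectral densities bounded away from zero and infinity, we construct a consistent forecaster that makes $n^{A/\log\log n}$ forecasts by time $n$, for any given $A$. Second, we prove that no faster rate can be guaranteed, even for spectra arbitrarily close to that of white noise. Third, we characterize the schedules that can be fixed in advance, and give one that works for every centered stationary Gaussian process.

**Related work.** The forecasting problem was posed by Cover [5] and answered negatively by Bailey [2] and Ryabko [16]. Morvai [12] achieved consistency for all stationary binary processes along stopping times, which grow like a tower of exponentials when the entropy is positive. Morvai and Weiss [14] showed that a universal scheme cannot eventually forecast at all times on all Markov chains. For real-valued processes, they obtained almost polynomially growing stopping times, with consistency under a continuity assumption on the conditional mean [13].

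In the Gaussian case, Schäfer [17] proved consistency at all times for a restricted family, and Molnár-Sáska and Morvai [11] gave a consistent scheme along stopping times. We know of no earlier result on the optimal frequency of Gaussian forecasts.

Our algorithms use several known ideas: prediction by factorizing an estimated spectrum [3], Lepski's comparison of estimators [10], online linear regression [1, 6, 19], and the averaging over suffixes used by Han, Jana and Wu [8].

## 2 Intermittent Forecasting

Let $X_1,X_2,\dots$ be a centered stationary Gaussian process with covariances $r_s=\mathbb E X_1X_{1+s}$. The target at time $t$ is
$$p_t=\mathbb E[X_{t+1}\mid X_1,\dots,X_t].$$
A *forecaster* sees $X_1,\dots,X_t$, and possibly an independent random seed. It either abstains or outputs a number $q_t$. Its *schedule* $S$ is the set of times at which it does not abstain, and $N(n)=|S\cap[1,n]|$.

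**Definition 1 (Consistency).** A forecaster is *consistent* on a class of processes if, for each of them, $(q_t-p_t)\mathbb 1\{t\in S\}\to0$ almost surely.

Integrals over $[-\pi,\pi]$ are taken with respect to $d\lambda/2\pi$. Let $\mathcal G$ be the class of processes with $r_s=\int e^{is\lambda}f$ for a spectral density satisfying $1/\Lambda\le f\le\Lambda$. The constant $\Lambda$ depends on the process and is unknown. No smoothness is assumed. For $0<\delta<1$, let $\mathcal G_\delta$ be the subclass with $|f-1|\le\delta$. All these processes are ergodic.

**Definition 2 (Rates and fixed schedules).** A function $\varphi:\mathbb N\to[1,\infty)$ is *attainable* if some forecaster is consistent on $\mathcal G$ and, on every process in $\mathcal G$, almost surely has $N(n)\ge\varphi(n)$ for all large $n$. A deterministic set is *admissible* if it is the schedule of a forecaster consistent on $\mathcal G$.

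We identify $\theta\in\mathbb R^t$ with the polynomial $\sum_{s=1}^t\theta_se^{is\lambda}$. An unmarked norm is the Euclidean or $L^2$ norm. Let $\Pi_t$ be the projection onto the frequencies $1,\dots,t$. The vector $x_t=(X_t,\dots,X_1)$ has covariance matrix $\Gamma_t(f)=\Pi_tf\Pi_t$. Write $p_t=\langle\theta_t^*,x_t\rangle$. The normal equations give, for every $\theta\in\mathbb R^t$,
$$\theta_t^*-\theta=\Gamma_t(f)^{-1}\Pi_t\big(f(1-\theta)\big).\tag{1}$$

### 2.1 Energy at long lags

The difficult lags at time $t$ are those not much shorter than $t$. We measure their contribution as follows.

**Definition 3 (Long-lag energy).** For $L\ge2$, let
$$B(t,L)=\sum_{s=1}^t\min\{1,sL^6/t\}^2\,r_s^2 .$$

Call $O_j=[2^j,2^{j+1})$ the $j$-th *octave*. A lag in $O_{j_0}$ has weight zero at times in earlier octaves. At times in $O_j$ with $j\ge j_0$, its weight is at most $\min\{1,2^{j_0+1-j}L^6\}^2$. The sum of these weights over $j$ is $O(\log L)$ for fixed $L$, and $O(\log(j_0+2))$ for $L=j$.

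On $\mathcal G$ we have $\sum_sr_s^2<\infty$. Hence, if $\sup_j|S\cap O_j|<\infty$, then
$$\sum_{t\in S}B(t,L)\le C\log L,\tag{2}$$
where $C$ depends on $S$ and the process. Similarly, $v_j=\max_{t\in O_j}B(t,j)$ satisfies
$$\sum_{j\ge2}\frac{v_j}{\log j}<\infty.\tag{3}$$

## 3 Forecasters for Gaussian Processes

We first describe a subroutine that estimates the prediction coefficients, and then the schedules on which it is used. All proofs are in the supplementary material.

### 3.1 The subroutine

Let $F_k$ be the Fejér operator, which multiplies the $s$-th Fourier coefficient by $(1-|s|/k)_+$. Let $\Pi_+$ be the projection onto strictly positive frequencies. For an even function $u$ bounded away from zero and infinity, put $\Psi(u)=\exp(-\Pi_+\log u)$. This is the classical prediction-error filter of the spectral density $u$.

> **Input:** $X_1,\dots,X_t$ and $L\ge2$. Set $k=\lceil t/L^6\rceil$ and $\nu=\lfloor t/k\rfloor$.
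>
> - **Estimate** the spectrum by $\displaystyle\hat f(\lambda)=\frac1{\nu k}\sum_{l=0}^{\nu-1}\Big|\sum_{s=1}^kX_{lk+s}e^{is\lambda}\Big|^2$.
> - **Clip** $\hat f$ to $[1/L,L]$, obtaining $\tilde f$.
> - **Output** $\hat\theta_{t,L}=1-F_k\Psi(\tilde f)\in\mathbb R^t$.

*Figure 1: The spectral subroutine.*

For the analysis, define the deterministic vector $\bar\theta_{t,L}=1-F_k\Psi(F_kf)$ and the estimation error
$$Z_{t,L}=\langle\hat\theta_{t,L}-\bar\theta_{t,L},x_t\rangle .$$

**Lemma 1.** *Suppose that $1/\Lambda\le f\le\Lambda$, $L\ge\max\{2,\Lambda\}$ and $L^{12}\le t$. For a constant $C$ depending only on $\Lambda$:*

*(a) $\|\bar\theta_{t,L}-\theta_t^*\|^2\le C\,B(t,L)$;*

*(b) $\mathbb P[\|\hat\theta_{t,L}-\bar\theta_{t,L}\|>C/L]\le2e^{-\sqrt t}$;*

*(c) $(\mathbb E|Z_{t,L}|^m)^{1/m}\le C\sqrt m/L$ for $2\le m\le\sqrt t$.*

Part (c) needs no mixing rate, although the coefficients are learned from the same path to which they are applied.

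### 3.2 Schedules

**Data-dependent schedules.** By (3), the long-lag energy is small in most octaves. We therefore forecast in bursts, in octaves selected by the first observation. Fix $A>0$ and let $W$ be the fractional part of $X_1$. For $b\ge1$, set
$$j_b=2^b+\lfloor2^bW\rfloor,\qquad K_b=\min\big\{\lceil\exp(8A2^b/b)\rceil,\ 2^{2^b}\big\}.$$
At the first $K_b$ times of $O_{j_b}$, output $q_t=\langle\hat\theta_{t,j_b},x_t\rangle$. At all other times, abstain.

**Theorem 1.** *This deterministic forecaster is consistent on $\mathcal G$. It satisfies $N(n)\ge n^{A/\log\log n}$ for all $n\ge n_0(A)$.*

**Fixed schedules.** A fixed schedule cannot avoid the difficult octaves, so we adapt $L$ to the data. At a time $t\in S$, put $I_t=\lceil\log\log(t+2)\rceil$ and run the subroutines with $L=4^i$ for $1\le i\le I_t$. An index $i<I_t$ *raises an alarm* if
$$\|\hat\theta_{t,4^i}-\hat\theta_{t,4^{i+1}}\|>2^{-i}.$$
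Only the first $8^i$ alarms of index $i$ are *valid*. Let $i_t$ be the smallest index with a valid alarm at time $t$, or $I_t$ if there is none. Output $q_t=\langle\hat\theta_{t,4^{i_t}},x_t\rangle$.

**Theorem 2.** *If $\sup_j|S\cap O_j|<\infty$, this forecaster is consistent on $\mathcal G$.*

**Arbitrary spectra.** On a slightly sparser schedule, we can replace the spectral subroutine by online regression and remove all assumptions on the spectrum.

**Theorem 3.** *There is a deterministic forecaster with schedule $S=\{i!:i\ge7\}$ such that, for every centered stationary Gaussian process,*
$$\sum_{t\in S}\mathbb E(q_t-p_t)^2<\infty .$$
*In particular, it is consistent on all these processes, with $N(n)\sim\log n/\log\log n$.*

## 4 Optimality

Neither Theorem 1 nor Theorem 2 can be improved.

**Theorem 4.** *Fix $0<\delta<1$ and any forecaster, possibly randomized.*

*(a) Suppose that its schedule is a deterministic set with $\sup_j|S\cap O_j|=\infty$. Then for some process in $\mathcal G_\delta$, its errors are almost surely unbounded.*

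*(b) Suppose that $\limsup_n\log\varphi(n)\log\log n/\log n=\infty$. Then for some process in $\mathcal G_\delta$, almost surely either $N(n)<\varphi(n)$ infinitely often or the errors are unbounded.*

The extreme case $S=\mathbb N$ gives a negative answer to the question in [7]. Together, the theorems give the full characterization.

**Corollary.** *A function $\varphi$ is attainable if and only if*
$$\log\varphi(n)=O\!\left(\frac{\log n}{\log\log n}\right).$$
*A set $S$ is admissible if and only if $\sup_j|S\cap O_j|<\infty$.*

The rate has a simple informal explanation. Among $K$ forecasts, an unknown component of variance about $1/\log K$ causes an error of constant size. A spectral perturbation with this energy stays unlearnable for about $\log\log K$ octaves. Covering all times up to $n$ therefore costs energy about $\log n/(\log K\log\log K)$. This cost is of constant order when $\log K\asymp\log n/\log\log n$.

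## 5 Conclusion

We determined how often a Gaussian process with spectral density bounded away from zero and infinity can be forecast consistently. Fixed schedules allow order $\log n$ forecasts by time $n$. Stopping times allow $n^{\Theta(1/\log\log n)}$, and they need to depend only on the first observation.

The impossibility results apply to every larger class. For the class of all centered stationary Gaussian processes, Theorem 3 is within a factor $O(\log\log n)$ of the best fixed schedule. We do not know whether Theorem 1 extends to that class.

## Supplementary material

We use the following standard results. Here $c,C>0$ are absolute constants, $X\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_{\rm op}\le\Lambda$, and $\xi$ is a vector of independent uniform signs.

**(T1) Gaussian concentration** [9]. If $Q$ is $\kappa$-Lipschitz, then
$$\mathbb P[|Q(X)-\mathbb EQ(X)|>x]\le2e^{-x^2/(2\Lambda\kappa^2)}.$$
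Consequently, for a matrix $H$, the norm $\|HX\|$ differs from $\|H\Sigma^{1/2}\|_{\rm HS}$ by more than $x$ with probability at most $C\exp(-cx^2/(\Lambda\|H\|_{\rm op}^2))$.

**(T2) Maurey–Pisier inequality** [15]. For locally Lipschitz $Q$ and $m\ge2$,
$$\mathbb E|Q(X)-\mathbb EQ(X)|^m\le(C\Lambda m)^{m/2}\,\mathbb E\|\nabla Q(X)\|^m.$$

**(T3) Sudakov minoration for signs** [18]. If $u_1,\dots,u_K$ have pairwise distances at least $\alpha$ and $\|u_l\|_\infty\le\beta$, then
$$\mathbb E\max_l\langle\xi,u_l\rangle\ge c\min\{\alpha\sqrt{\log K},\ \alpha^2/\beta\}.$$

**(T4) Talagrand's convex concentration** [9]. If $Q$ is convex and $\kappa$-Lipschitz, then $\mathbb P[|Q(\xi)-\mathbb EQ(\xi)|\ge x]\le Ce^{-cx^2/\kappa^2}$.

**(T5) Fourier estimates** [20]. The projections $\Pi_t$ are uniformly bounded on $L^4$. Every trigonometric polynomial $P$ of degree at most $n$ satisfies
$$|P(\lambda)|^2\le C\int\frac{n\,|P(\mu)|^2}{1+n^2\operatorname{dist}(\lambda,\mu)^2},$$
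where the integral is over $\mu$ and the distance is on the circle. This follows by reproducing $P$ with the de la Vallée Poussin kernel and applying Cauchy–Schwarz.

**(T6) Spectral factorization** [20]. The functions $\Psi(u)$ and $1/\Psi(u)$ are bounded, have real Fourier coefficients, have no negative frequencies, and have constant coefficient one. Moreover, $u|\Psi(u)|^2=\exp\int\log u$. In particular, $u\Psi(u)$ has no positive frequencies.

In the proofs of Lemma 1 and Theorems 1–3, constants may depend on the process, and in Theorem 2 also on $S$.

### Proof of Lemma 1

Let $g=F_kf=\mathbb E\hat f$. It takes values in $[1/\Lambda,\Lambda]$. We omit the subscripts $t,L$.

**(a)** Write $\Psi=\Psi(g)$. By (1) and $\Pi_t(g\Psi)=0$,
$$\|\theta^*-\bar\theta\|\le\Lambda\|\Pi_t((f-g)F_k\Psi)\|+\Lambda^2\|F_k\Psi-\Psi\|.$$
The frequencies of $F_k\Psi$ lie in $[0,k]$ with $k\le t$, and $\|F_k\Psi\|_\infty\le\|\Psi\|_\infty\le\Lambda$. Thus only the frequencies $|s|\le t$ of $f-g$ affect the first term. That term is at most
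$$\Lambda^2\Big(2\sum_{s=1}^t\min\{1,s/k\}^2r_s^2\Big)^{1/2}\le C\sqrt{B(t,L)}.$$
For the second term, use $\Psi'=-\Psi\,\Pi_+(g'/g)$ to get
$$\|F_k\Psi-\Psi\|\le\|\Psi'\|/k\le\Lambda^2\|g'\|/k\le C\sqrt{B(t,L)}.$$

**(b)** If $u,v$ take values in $[1/L,L]$, then $|\Psi(u)|,|\Psi(v)|\le L$. Since $|e^z-e^w|\le\max\{|e^z|,|e^w|\}|z-w|$,
$$\|\Psi(u)-\Psi(v)\|\le L\|\log u-\log v\|\le2L^2\min\{\|u-v\|,\|\sqrt u-\sqrt v\|\}.\tag{4}$$

For each $\lambda$, the matrix of the quadratic form $\hat f(\lambda)$ consists of $\nu$ positive semidefinite diagonal blocks, each of trace $1/\nu$. Hence $\operatorname{Var}\hat f(\lambda)\le2\Lambda^2/\nu$. Clipping does not increase the distance to $g$, so (4) gives
$$\mathbb E\|\hat\theta-\bar\theta\|\le CL^2/\sqrt\nu\le C/L.$$

The quantity $\hat f(\lambda)^{1/2}$ is a seminorm of the data, and $\int\hat f\le2\|x_t\|^2/t$. So the map $x_t\mapsto\hat f^{1/2}$ is $\sqrt{2/t}$-Lipschitz into $L^2$. By (4), the map $x_t\mapsto\hat\theta$ is $CL^2/\sqrt t$-Lipschitz. Since $t/L^6\ge\sqrt t$, (T1) proves (b). It also gives
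$$(\mathbb E\|\hat\theta-\bar\theta\|^m)^{1/m}\le C/L\qquad(2\le m\le\sqrt t).$$

**(c)** The estimate $\hat\theta$ is an even function of the data. Thus $Z$ is odd and $\mathbb EZ=0$. The vector $\hat\theta-\bar\theta$ is supported on its first $k$ coordinates, so
$$\|\nabla Z\|\le\|\hat\theta-\bar\theta\|+CL^2t^{-1/2}\|(X_t,\dots,X_{t-k+1})\|.$$
For $m\le\sqrt t\le k$, the right side has $L^m$ norm at most $C/L+CL^2\sqrt{k/t}\le C'/L$. Now apply (T2). ∎

### Proof of Theorem 1

If $2^{2^{b+1}}\le n<2^{2^{b+2}}$, then burst $b$ is complete by time $n$, and $\log n/\log\log n\le8\cdot2^b/b$. For large $b$, the minimum defining $K_b$ is attained by its first argument. Hence $N(n)\ge K_b\ge n^{A/\log\log n}$.

For every $j\ge2$ and $t\in O_j$, whether or not the octave is selected, write
$$\langle\hat\theta_{t,j},x_t\rangle-p_t=Z_{t,j}+G_t,\qquad G_t=\langle\bar\theta_{t,j}-\theta_t^*,x_t\rangle.$$
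Lemma 1 applies for all large $j$. Part (c) with $m=2\log t$ and Markov's inequality give $\mathbb P[|Z_{t,j}|>C/\sqrt j]\le t^{-2}$. Therefore $Z_{t,j}\to0$ almost surely along all times. By part (a), $G_t$ is a centered Gaussian variable with variance at most $Cv_j$.

Fix $x>0$. Call $j\in[2^b,2^{b+1})$ *good* if $v_j\le\eta b2^{-b}$, where $\eta>0$ is a constant. This property is deterministic. The probability that $|G_t|>x$ at one of the first $K_b$ times of some good octave in this range is at most
$$2^{b+1}K_b\exp\!\Big(-\frac{x^22^b}{C\eta b}\Big).$$
Choose $\eta$ so that $x^2/(C\eta)\ge8A+1$. These bounds are then summable, so almost surely only finitely many of these events occur.

Finally, $W$ has a bounded density, so $\mathbb P[j_b=j]\le C2^{-b}$. By (3),
$$\mathbb E\sum_b\frac{2^b}{b}v_{j_b}\le C\sum_{j\ge2}\frac{v_j}{\log j}<\infty.$$
Thus $j_b$ is almost surely good for all large $b$. It follows that $\limsup_{t\in S}|q_t-p_t|\le x$ almost surely, and $x$ was arbitrary. No independence between $W$ and the errors was used. ∎

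### Proof of Theorem 2

We ignore finitely many initial times, so that $4^{12I_t}\le t$. Fix $i_0$ so large that $4^{i_0}\ge\Lambda$ and the bound $C4^{-i}$ of Lemma 1(b) is at most $2^{-i}/4$ for $i\ge i_0$. Sums and suprema over $t$ below range over those $t\in S$ for which the subroutines in question are run.

For $i\ge i_0$, put
$$d_{t,i}=\|\bar\theta_{t,4^i}-\bar\theta_{t,4^{i+1}}\|,\qquad S_i=\{t:d_{t,i}\ge2^{-i-1}\}.$$
These are deterministic. Lemma 1(a) and (2) give
$$\sum_t\|\bar\theta_{t,4^i}-\theta_t^*\|^2\le Ci,\qquad\sum_td_{t,i}^2\le Ci,\qquad|S_i|\le Ci4^i.\tag{5}$$

By Lemma 1(b) and Borel–Cantelli, there is almost surely a time $\tau$ after which $\|\hat\theta_{t,4^i}-\bar\theta_{t,4^i}\|\le2^{-i}/4$ for all $i_0\le i\le I_t$. After $\tau$, an alarm of an index $i\ge i_0$ implies $t\in S_i$. The absence of an alarm implies $d_{t,i}\le2^{1-i}$.

Index $i\ge i_0$ therefore raises at most $\tau+Ci4^i$ alarms. So all alarms of all sufficiently large indices are valid. Also $i_t\to\infty$, because each index has only finitely many valid alarms.

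Define
$$G_{t,i}=\langle\bar\theta_{t,4^i}-\bar\theta_{t,4^{i+1}},x_t\rangle\,\mathbb 1\{d_{t,i}\le2^{1-i}\}.$$
Almost surely, for every sufficiently large fixed $l$ and all large $t\in S$, no index in $[l,i_t)$ raises an alarm. Telescoping then gives
$$|q_t-p_t|\le|\langle\bar\theta_{t,4^l}-\theta_t^*,x_t\rangle|+\sum_{i\ge l}\sup_{t'}|G_{t',i}|+|Z_{t,4^{i_t}}|.\tag{6}$$

For each $l$, the first term tends to zero almost surely, since its variances are summable by (5).

For the second term, (5) gives $\sum_t\mathbb EG_{t,i}^4\le Ci4^{-i}$. Hence $\mathbb E\sup_t|G_{t,i}|\le C(i4^{-i})^{1/4}$, which is summable in $i$. So the second term tends to zero almost surely as $l\to\infty$.

For the third term, Lemma 1(c) gives
$$\mathbb E\Big[\sum_{i\ge i_0}\sum_{t\in S_i}Z_{t,4^i}^2+\sum_{t\in S}Z_{t,4^{I_t}}^2\Big]\le C\sum_ii4^{-i}+C\sum_{t\in S}(\log t)^{-2}<\infty.$$
For large $t$, either $i_t=I_t$ or $t\in S_{i_t}$. Thus the variables $Z_{t,4^{i_t}}^2$ are distinct terms of an almost surely convergent series, and they tend to zero.

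Let $t\to\infty$ and then $l\to\infty$ in (6). ∎

### Proof of Theorem 3

We may assume $r_0>0$. Fix $t=i!$, and put $k=(i-6)!$ and $Y=\log t$.

For each order $l\in\{1,\dots,k\}$, run the following online algorithm in rounds $s=k,\dots,t$. Let $z_s=(X_s,\dots,X_{s-l+1})$ and $G_s=\sum_{u=k}^sz_uz_u^\top$. Predict $X_{s+1}$ by
$$z_s^\top G_s^\dagger\sum_{u=k}^{s-1}z_uX_{u+1}.$$
This is the unregularized Vovk–Azoury–Warmuth algorithm. Its squared-loss regret against every fixed linear predictor is at most $\sum_sX_{s+1}^2h_s$, where $h_s=z_s^\top G_s^\dagger z_s\in[0,1]$ [6].

Clip the $k$ predictions to $[-Y,Y]$ and average them by exponential weights with learning rate $1/(8Y^2)$. When all labels lie in $[-Y,Y]$, clipping does not increase the loss, and averaging adds regret at most $8Y^2\log k$ [4]. Denote the resulting prediction rule in round $s$ by $\mathcal A_s$. Following [8], output
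$$q_t=\frac1{t-k+1}\sum_{s=k}^t\mathcal A_s(X_{t-s+1},\dots,X_t).$$

Let $\sigma_l^2$ be the error variance of the best predictor from $l$ past values. For the analysis, choose the first $l\le k$ with $\sigma_l^2\le1/t$, or $l=k$ if there is none. For large $t$ we have $l\ge1$. The covariance matrix $\Sigma_l$ of $z_s$ satisfies
$$\det\Sigma_l=\prod_{u=0}^{l-1}\sigma_u^2\ge t^{-l},\qquad\text{and}\qquad\sigma_l^2\le\sigma_k^2+1/t.$$

We next bound $\mathbb E\sum_sh_s$ for this order. We have $\det G_{k+l-1}=(\det H)^2$, where $H=(X_{k+u-v})_{0\le u,v<l}$. Gaussian regression on $X_k$ gives
$$H=(X_k/r_0)\Sigma_l+H',$$
with $H'$ independent of $X_k$. Given $H'$, the determinant of $H$ is a polynomial of degree $l$ in $X_k$, with leading coefficient $r_0^{-l}\det\Sigma_l$. Since $X_k$ has a bounded density, $\mathbb E\log|X_k-z|\ge-C$ for all $z\in\mathbb C$. Factoring the polynomial gives
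$$\mathbb E\log\det G_{k+l-1}\ge-Cl\log t.$$
Jensen's inequality gives $\mathbb E\log\det G_t\le l\log(tr_0)$. For $s\ge k+l$,
$$h_s=1-\frac{\det G_{s-1}}{\det G_s}\le\log\frac{\det G_s}{\det G_{s-1}}.$$
The first $l$ terms $h_s$ are at most one each. Therefore $\mathbb E\sum_sh_s\le Ck\log t$.

The probability that some label exceeds $Y$ in absolute value decays faster than every power of $t$. By Cauchy–Schwarz, this event contributes $O(1)$ to the expected cumulative loss. Convexity and stationarity now give
$$\mathbb E(q_t-X_{t+1})^2\le\frac1{t-k+1}\sum_{s=k}^t\mathbb E\big(\mathcal A_s(X_1,\dots,X_s)-X_{s+1}\big)^2\le\sigma_k^2+\frac{Ck\log^3t}{t}.$$
Subtracting $\sigma_t^2$, we obtain for large $i$
$$\mathbb E(q_t-p_t)^2\le\sigma_{(i-6)!}^2-\sigma_{i!}^2+C\frac{\log^3i}{i^3}.$$
The differences sum to at most $6r_0$, and the last term is summable. ∎

### A random spectral density

From now on, all constants are absolute. It suffices to prove Theorem 4 for $\delta$ below a small absolute constant.

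For $j\ge1$ and $M=2^j$, divide the circle into the *cells of level $j$*,
$$I=\{\lambda:(l-1)\pi/M\le|\lambda|<l\pi/M\},\qquad l=1,\dots,M.$$
Put $\lambda_I=(l-\tfrac12)\pi/M$ and $\psi_I(\lambda)=\mathbb 1_I(\lambda)\operatorname{sign}(\lambda_I-|\lambda|)$. These Haar functions are orthogonal within and across levels, and $\|\psi_I\|^2=1/M$.

Take amplitudes $a_j\ge0$ with $\sum_ja_j^2\le\delta^4$, and independent uniform signs $\xi_I$. Let $\chi$ denote clipping to $[-\delta,\delta]$, and set
$$h=\sum_ja_j\sum_{I\text{ of level }j}\xi_I\psi_I,\qquad f=1+\chi(h).\tag{7}$$
For every choice of signs, $\|h\|\le\delta^2$ and $f$ defines a process in $\mathcal G_\delta$. Probabilities below include the choice of signs.

**Lemma 2.** *Let $M=2^j$ and $a=a_j>0$. Let $R$ be an integer with $2\le R\le\min\{M,a^{-1/2}\}$, and let $T\subseteq[M,RM)$ be a deterministic set of times. For every forecaster and every integer $K\ge2$,*
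$$\mathbb P\Big[|S\cap T|\ge K\ \text{ and }\max_{t\in S\cap T}|q_t-p_t|\le ca\sqrt{\log K}\Big]\le CK^{-c}+2|T|K^{-c/a^2}.$$

**Proof.** We may assume $K\le|T|\le M^2$. Condition throughout on the signs of all other levels. From here on, $I$ ranges over the cells of level $j$. Let $h_0$ be $h$ with this level removed, and put
$$f_0=1+\frac{\chi(h_0+a)+\chi(h_0-a)}2,\qquad\omega=\frac{\chi(h_0+a)-\chi(h_0-a)}{2a}.$$
Then
$$f=f_0+a\omega\sum_I\xi_I\psi_I,\qquad|f_0-1|\le\delta,\qquad0\le\omega\le1.$$
Since $a\le\delta/2$, we have $\omega=1$ wherever $|h_0|\le\delta/2$. Chebyshev's inequality gives $\|\omega-1\|\le2\delta$.

*Step 1: the target is almost linear in the signs.* Let $\theta_t^0$ be the optimal coefficient vector for $f_0$, and let $\Phi_t=1-\theta_t^0$. The normal equations say that $\Phi_t-1=-\Pi_t((f_0-1)\Phi_t)$. By (T5), for small $\delta$,
$$\|\Phi_t\|_4\le2,\qquad\|\Phi_t-1\|_4\le C\delta.\tag{8}$$
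Define
$$U_I(t)=\big\langle\Gamma_t(f_0)^{-1}\Pi_t(\omega\psi_I\Phi_t),\,x_t\big\rangle.$$
By (1), $\theta_t^*-\theta_t^0=\Gamma_t(f)^{-1}\Pi_t((f-f_0)\Phi_t)$. Also $\|\Gamma_t(f)^{-1}-\Gamma_t(f_0)^{-1}\|_{\rm op}\le4a$ and $\|(f-f_0)\Phi_t\|\le2a$. Hence
$$p_t=\langle\theta_t^0,x_t\rangle+a\sum_I\xi_IU_I(t)+\rho_t,\tag{9}$$
where, given the signs, $\rho_t$ is centered Gaussian with standard deviation at most $10a^2$.

*Step 2: different times give separated vectors.* We compare $U(t)\in\mathbb R^M$ with the vector $V(t)$ defined by $V_I(t)=\langle\Pi_t\psi_I,x_t\rangle$. Both are linear in $x_t$, with matrices that do not depend on the signs of level $j$.

The matrix of $V(t)$ has operator norm at most $M^{-1/2}$. By (8), $\int_I|\Phi_t|^2\le4M^{-1/2}$. Since the cells are disjoint, the matrix of $U(t)$ has operator norm at most $4M^{-1/4}$. The difference of the two matrices has Hilbert–Schmidt norm at most
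$$2\|\omega\Phi_t-1\|+\|\Gamma_t(f_0)^{-1}-\mathrm{Id}\|_{\rm op}\le C\delta.$$

Direct integration gives $V(t)=\sum_{s=1}^t\kappa(s)X_{t+1-s}$, where
$$\kappa(s)_I=\frac{\sin(s\lambda_I)}M\cdot\frac{1-\cos(s\pi/2M)}{s\pi/2M}.$$
For $1\le s<M$, the vectors $(\sin s\lambda_I)_I$ are orthogonal and have squared norm $M/2$. For $M/2\le s<M$, the second factor is at least $1/3$, so $\|\kappa(s)\|^2\ge1/(18M)$.

Let $t>t'\ge M$ and $d=t-t'$. In $V(t)-V(t')$, the coefficient of $X_{t+1-s}$ is $\kappa(s)-\kappa(s-d)$, where we set $\kappa(s)=0$ for $s\le0$. By orthogonality, the columns with $M/2\le s<M$ contribute at least $1/36$ to the squared Hilbert–Schmidt norm.

Given the signs, the covariance of the data lies between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$. Apply (T1), with sufficiently small absolute constants $\eta$ and $\delta$. With probability at least $1-C/M$, the following hold for all distinct $t,t'\in T$ and all sets $E$ of at most $\eta M$ cells:
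$$\begin{gathered}\|V(t)\|\le2,\qquad\|V(t)-V(t')\|\ge\tfrac1{10},\qquad\|V(t)|_E\|\le\tfrac1{100},\\ \|U(t)-V(t)\|\le\tfrac1{100},\qquad\|U(t)\|_\infty\le M^{-1/8}.\end{gathered}\tag{10}$$
Indeed, $\mathbb E\|V(t)|_E\|^2\le3\eta/2$, so each inequality in the first row fails with probability at most $Ce^{-cM}$, with $c$ independent of small $\eta$. There are at most $\exp(\eta M\log(e/\eta))\le e^{cM/2}$ sets $E$. Each inequality in the second row fails with probability at most $CM\exp(-cM^{1/4})$. There are at most $M^4$ pairs of times.

*Step 3: most signs stay hidden.* Put $n=RM$ and
$$\beta_I(\lambda)=\frac1{4\big(1+M^2(|\lambda|-\lambda_I)^2\big)}.$$
Then $\sum_I\beta_I\le\frac12\le f_0$, and $\beta_I\ge\frac1{14}\ge a$ on $I$. Given the signs, we can therefore generate the data as
$$x_n=Y_0+\sum_IY_I.$$
The summands are independent centered Gaussian vectors. The vector $Y_0$ has covariance $\Gamma_n(f_0-\sum_I\beta_I)$, and $Y_I$ has covariance $\Gamma_n(\beta_I+a\xi_I\omega\psi_I)$.

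For $\lambda\in I$ and every $\mu$, we have $\operatorname{dist}(\lambda,\mu)\ge\big||\mu|-\lambda_I\big|-\pi/2M$. Since $n\ge M$, (T5) gives $|P(\lambda)|^2\le Cn\int|P|^2\beta_I$ for $\lambda\in I$ and every $P$ of degree at most $n$. So an $L^2(\beta_I)$-orthonormal basis $(P_l)$ of the range of $\Pi_n$ satisfies $\sum_l|P_l|^2\le Cn$ on $I$. Integrating over $I$ gives
$$\operatorname{tr}\big(\Gamma_n(\beta_I)^{-1}\Gamma_n(\mathbb 1_I)\big)\le CR.$$

Split $\omega\psi_I$ into its positive and negative parts. It follows that
$$H_I=\Gamma_n(\beta_I)^{-1/2}\,\Gamma_n(a\omega\psi_I)\,\Gamma_n(\beta_I)^{-1/2}$$
has trace norm at most $CaR\le C\sqrt a\le C\delta$. For small $\delta$, the relative entropy of $\mathcal N(0,\mathrm{Id}\pm H_I)$ with respect to $\mathcal N(0,\mathrm{Id})$ is at most $\|H_I\|_{\rm HS}^2$. By Pinsker's inequality, the two possible laws of $Y_I$ are within total variation $C\delta\le\eta/2$.

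These two laws thus have a common component of mass $1-\eta/2$. Independently for each cell, and independently of the signs, declare $I$ *hidden* with probability $1-\eta/2$. If it is hidden, draw $Y_I$ from the normalized common component. Otherwise, draw it from the normalized remainder of the law determined by $\xi_I$. This preserves the joint law of the signs and the data.

Let $D$ be the set of hidden cells. Let $\mathcal F$ be generated by $D$, the vectors $Y_0$ and $Y_I$, the signs outside $D$, and the forecaster's seed. Given $\mathcal F$, the signs in $D$ are independent and uniform. Moreover, $|D^c|\le\eta M$ except with probability $e^{-cM}$.

*Step 4: the hidden signs cause an error.* The set $S\cap T$, the forecasts at those times and the vectors $U(t),V(t)$ are $\mathcal F$-measurable. Condition on $\mathcal F$, and suppose that (10) holds, $|D^c|\le\eta M$ and $|S\cap T|\ge K$. Let $S'$ consist of the first $K$ times in $S\cap T$.

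By (10), the vectors $U(t)|_D$ for $t\in S'$ have pairwise distances at least $1/20$, norms at most $3$, and entries at most $M^{-1/8}$ in absolute value. Consider
$$Q(\xi_D)=\max_{t\in S'}\Big|q_t-\langle\theta_t^0,x_t\rangle-a\sum_I\xi_IU_I(t)\Big|.$$
This function is convex and $3a$-Lipschitz. The triangle inequality gives
$$Q(\xi_D)+Q(-\xi_D)\ge2a\max_{t\in S'}\Big|\sum_{I\in D}\xi_IU_I(t)\Big|.$$
By symmetry, (T3) and $K\le M^2$, we get $\mathbb E[Q\mid\mathcal F]\ge4c_1a\sqrt{\log K}$ for an absolute $c_1>0$. By (T4), $Q>2c_1a\sqrt{\log K}$ except with conditional probability $CK^{-c}$.

Finally, Step 1 gives $\max_{t\in T}|\rho_t|\le c_1a\sqrt{\log K}$ except with probability $2|T|K^{-c/a^2}$. Outside all the exceptional events, (9) shows that some forecast has error greater than $c_1a\sqrt{\log K}$. The exceptional probabilities from Steps 2 and 3 are at most $C/M\le CK^{-1/2}$. ∎

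### Proof of Theorem 4

In both parts we choose the amplitudes in (7) so that the conclusion holds almost surely over the signs, the data and the seed. Fubini's theorem then gives a fixed choice of signs, and hence a fixed process, for which it holds almost surely. Amplitudes that are not specified are zero. The index $b$ starts at a value large enough to ensure $\sum_ja_j^2\le\delta^4$.

**(a)** Choose increasing levels $j_b$ with $K_b=|S\cap O_{j_b}|\ge\exp(16^b)$, and set $a_{j_b}=2^{-b}$. Apply Lemma 2 with $R=2$, $T=S\cap O_{j_b}$ and $K=K_b$. The probability that all errors in this octave are at most $c2^b$ is bounded by
$$CK_b^{-c}+2K_b^{1-c4^b}.$$
These bounds are summable. By Borel–Cantelli, the errors are almost surely unbounded.

**(b)** Choose a rapidly increasing sequence $n_b$ such that, with $\ell_b=\log n_b/\log\log n_b$,
$$\log\varphi(n_b)\ge3\cdot8^b\ell_b.$$
By assumption, each $n_b$ can be taken arbitrarily large. Put
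$$K_b=\lceil\exp(8^b\ell_b)\rceil,\qquad\alpha_b^2=4^{-b}/\ell_b.$$
Let $M_b$ be the power of two in $[K_b,2K_b)$. Let $R_b$ be the largest power of two not exceeding $\ell_b^{1/4}$. Then $R_b\le\min\{M_b,\alpha_b^{-1/2}\}$. Taking $n_b$ large ensures that $M_b>n_{b-1}$ and $\log R_b\ge\frac15\log\log n_b$.

Give amplitude $\alpha_b$ to every level whose number of cells has the form $M=M_bR_b^i\le n_b$ with $i\ge0$. Different values of $b$ use different levels. There are at most $6\ell_b$ levels for each $b$, so they contribute at most $6\cdot4^{-b}$ to $\sum_ja_j^2$.

The corresponding windows $[M,R_bM)$ cover $[M_b,n_b]$. Apply Lemma 2 to each window with $K=K_b$, noting that $\alpha_b\sqrt{\log K_b}\ge2^{b/2}$. The probability that some window contains at least $K_b$ forecasts, all with error at most $c2^{b/2}$, is bounded by
$$6\ell_b\big(Ce^{-c\ell_b}+2n_b^2e^{-c\ell_b^2}\big).$$
This is at most $2^{-b}$ when $n_b$ is large enough. Almost surely, therefore, the event occurs for only finitely many $b$.

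If $N(n_b)\ge\varphi(n_b)$, then
$$N(n_b)\ge K_b^2>(2+6\ell_b)K_b.$$
Fewer than $2K_b$ forecasts precede time $M_b$, so some window contains at least $K_b$ of them. Thus, almost surely, for every large $b$, either $N(n_b)<\varphi(n_b)$ or some forecast has error greater than $c2^{b/2}$. If the first alternative occurs only finitely often, the errors are unbounded. ∎
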